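# A Short Proof of an Oracle Inequality for ℓ₁ Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof, with all the stated constants, of the main oracle inequality of Bunea, Tsybakov and Wegkamp (2006) for ℓ₁ aggregation under random design. The main tool is a reduction of the noise condition to the sign of an i.i.d. sum. It replaces Bernstein's inequality and the concentration of the empirical norms by Markov's inequality.

## 1 Introduction

We revisit the aggregation procedure of Bunea, Tsybakov and Wegkamp [2], whose framework is the following. The pairs $(X_i,Y_i)$ are i.i.d. and

$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,$$

where $X_i$ has law $\mu$. The unknown function $f$ is estimated by a linear combination of given functions $f_1,\dots,f_M$. Two assumptions are in force throughout.

**Assumption (A1).** *We have $\mathbb E(W_i|X_i)=0$ and $\mathbb E(e^{|W_i|}|X_i)\le b$ for a finite constant $b$. Necessarily $b\ge1$.*

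**Assumption (A2).** *The functions $f,f_1,\dots,f_M$ are bounded in absolute value by $L<\infty$.*

Write $\|g\|_n^2=n^{-1}\sum_i g^2(X_i)$, and let $\|g\|$ be the $L_2(\mu)$ norm. Let $c_0$ be the smallest non-zero value among the $\|f_j\|$. For $\lambda\in\mathbb R^M$, put $\mathsf f_\lambda=\sum_j\lambda_jf_j$ and $M(\lambda)=\mathrm{Card}\{j:\lambda_j\ne0\}$. The aggregate is $\widetilde f=\mathsf f_{\widehat\lambda}$, where $\widehat\lambda$ is any minimizer over $\mathbb R^M$ of

$$\frac1n\sum_{i=1}^n\{Y_i-\mathsf f_\lambda(X_i)\}^2+2\sum_{j=1}^M r_j|\lambda_j|,\qquad r_j=r\|f_j\|_n. \tag{1}$$

The choice in [2] is $r=A\sqrt{\log(Mn)/n}$. Here any $r>0$ is allowed.

Our goal is a simple proof of Theorem 1 of [2]. The work divides into two steps, linked by the event

$$E_1=\bigcap_{j=1}^M\{2|V_j|\le r_j\},\qquad V_j=\frac1n\sum_{i=1}^nf_j(X_i)W_i .$$

**S1. The inequality on $E_1$.** The shortest known route starts from the first order conditions for (1) and the polarization identity. It is due to Koltchinskii, Lounici and Tsybakov [7] and gives leading constant one. See [9] and [4] for refinements, and [10] for a version that includes the ℓ₁ error. We follow this route and claim no new idea for it. We only arrange it coordinate by coordinate, so that it ends with the maximum of a scalar parabola.

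**S2. The probability of $E_1$.** The new simplification is in this step, where the difficulty is that the thresholds $r_j$ are random. In [2] one first compares $\|f_j\|_n$ with $\|f_j\|$ by Hoeffding's inequality. One then conditions on the design, checks a moment condition of every order, applies Bernstein's inequality and splits the resulting exponent. The sequel [3] also relies on a comparison of the two norms.

We instead bound $\|f_j\|_n$ from below by $n^{-1}\sum_i|f_j(X_i)|$, which is valid for every sample. The noise and the threshold then merge into one i.i.d. sum, and only its sign matters. Placing a random normalizer in the exponent is a familiar device for self-normalized martingales [5], [1] and offset Rademacher processes [8], where the normalizer is quadratic. Ours is linear in the weights, so a convexity bound as in [6] suffices. We have not seen $E_1$ treated in this way before.

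## 2 Main oracle inequality

Let $\Psi_{n,M}$ be the matrix with entries $n^{-1}\sum_if_j(X_i)f_k(X_i)$. Matrix inequalities refer to the positive semi-definite order.

**Assumption (A3).** *For some $\kappa=\kappa_{n,M}>0$ and $0\le\pi_{n,M}<1$, the event $E_0=\{\Psi_{n,M}\ge\kappa\,\mathrm{diag}(\Psi_{n,M})\}$ has probability at least $1-\pi_{n,M}$.*

Define

$$q_{n,M}=\begin{cases}2M\exp\left(-\dfrac{nr^2c_0^2}{32L^2b}\right)&\text{if } r^2\le16b,\\[3mm] M\exp\left(-\dfrac{nc_0^2}{2L^2}\right)&\text{if } r^2>16b.\end{cases}$$

**Theorem 1.** *Let (A1)–(A3) hold, with $n\ge1$ and $M\ge2$. With probability at least $1-\pi_{n,M}-q_{n,M}$, simultaneously for all $\lambda\in\mathbb R^M$,*

$$\|\widetilde f-f\|_n^2+\sum_{j=1}^Mr_j|\widehat\lambda_j-\lambda_j|\le\|\mathsf f_\lambda-f\|_n^2+\frac4\kappa\,r^2M(\lambda). \tag{2}$$

*In particular,*

$$\|\widetilde f-f\|_n^2+\frac a{a-1}\sum_{j=1}^Mr_j|\widehat\lambda_j-\lambda_j|\le\frac{a+1}{a-1}\|\mathsf f_\lambda-f\|_n^2+\frac{4a^2}{\kappa(a-1)}\,r^2M(\lambda) \tag{3}$$

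*holds for all $a>1$ and all $\lambda\in\mathbb R^M$, outside an event of probability at most*

$$\begin{aligned}p_{n,M}=\pi_{n,M}&+2M\exp\left(-\frac{nrc_0}{4L^2b+Lrc_0/2}\right)\\&+2M\exp\left(-\frac{nr^2c_0^2}{128L^2b}\right)+M\exp\left(-\frac{nc_0^2}{2L^2}\right).\end{aligned} \tag{4}$$

The second assertion is exactly Theorem 1 of [2]. The proof, in Section 4, uses only Lemma 1 of Section 5 and no cited result.

*Remark 1.* The argument printed in [2] does not quite deliver these constants. Its algebra leads to $8a^2$ in (3), and Hoeffding's inequality gives an exponent of order $nc_0^4/L^4$ for the last term of (4). Theorem 1 shows that the announced constants are nevertheless valid, and that the first exponential in (4) can be deleted.

A variant in [2] replaces (A3) by a condition on $\Psi_M=\mathbb E\,\Psi_{n,M}$. It plays no part in the main theorem, but we include it because its probability bound needs a correction.

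**Assumption (A4).** *For some $\kappa_M>0$ we have $\Psi_M\ge\kappa_M\,\mathrm{diag}(\Psi_M)$.*

**Theorem 2.** *Under (A1), (A2) and (A4), the conclusions of Theorem 1 hold with*

$$\kappa=\frac{\kappa_M}4,\qquad\pi_{n,M}=M^2\exp\left(-\frac{n\kappa_M^2c_0^4}{4L^4M^2}\right). \tag{5}$$

*Remark 2.* Theorem 2 of [2] asserts (3) and (4) with $\kappa=\kappa_M/4$ and

$$\pi_{n,M}=M^2\exp\left(-\frac n{16L^4M^2}\right)+M\exp\left(-\frac{nc_0^2}{2L^2}\right).$$

This follows from (5) when $\kappa_Mc_0^2\ge1/2$, for instance for orthonormal $f_j$. In general it is false, because the probability must depend on $\kappa_M$.

To see this, let $n\ge2$, $M=2$, $f=0$ and $W_i=0$, and let $\mu$ be uniform on $[0,1]$. Take $f_1=1$ and $f_2=1-2I_{[0,n^{-2}]}$. The assumptions hold with $b=L=c_0=1$ and $\kappa_M=2n^{-2}$. For $r=A\sqrt{\log(2n)/n}$, the asserted failure probability tends to $0$ for every $A>0$.

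However, with probability at least $1-1/n$, no $X_i$ lies in $[0,n^{-2}]$. On this event $\|\mathsf f_\lambda\|_n=0$ for $\lambda=(t,-t)$, $t>0$. Since $\widehat\lambda=0$, the left side of (3) equals $2art/(a-1)$, while the right side does not depend on $t$. Thus (3) fails for large $t$.

## 3 Consequences for aggregation and sparsity

Inequality (2) contains the model selection and linear aggregation bounds, as well as a weighted ℓ₁ bound.

**Corollary 1.** *On the event where (2) holds,*

$$\|\widetilde f-f\|_n^2\le\min_j\|f_j-f\|_n^2+\frac{4r^2}\kappa,\qquad\|\widetilde f-f\|_n^2\le\inf_{\lambda\in\mathbb R^M}\|\mathsf f_\lambda-f\|_n^2+\frac{4Mr^2}\kappa .$$

*If moreover $\|\mathsf f_{\lambda^*}-f\|_\infty^2\le r^2M(\lambda^*)$, then*

$$\sum_{j=1}^M\|f_j\|_n|\widehat\lambda_j-\lambda_j^*|\le(1+4/\kappa)\,rM(\lambda^*).$$

These follow by taking $\lambda$ in (2) to be a coordinate vector, an arbitrary vector and $\lambda^*$, respectively.

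## 4 Proofs of the theorems

*Proof of Theorem 1.* Put $z_j=n^{-1}\sum_if_j(X_i)\{Y_i-\widetilde f(X_i)\}$. The directional derivatives of (1) at $\widehat\lambda$ along each coordinate axis are non-negative, so

$$|z_j|\le r_j,\qquad z_j\widehat\lambda_j=r_j|\widehat\lambda_j|. \tag{6}$$

Fix $\lambda$, and set $\delta=\widehat\lambda-\lambda$ and $x_j=\|f_j\|_n|\delta_j|$. The empirical inner product of $\widetilde f-f$ with $f_j$ is $V_j-z_j$. Expanding the square of $\mathsf f_\lambda-f=(\widetilde f-f)-\mathsf f_\delta$ therefore gives

$$\|\widetilde f-f\|_n^2-\|\mathsf f_\lambda-f\|_n^2=2\sum_j(V_j-z_j)\delta_j-\|\mathsf f_\delta\|_n^2 .$$

On $E_0\cap E_1$ we have $\|\mathsf f_\delta\|_n^2\ge\kappa\sum_jx_j^2$ and $2V_j\delta_j\le r_j|\delta_j|$. Hence

$$\|\widetilde f-f\|_n^2-\|\mathsf f_\lambda-f\|_n^2+\sum_jr_j|\delta_j|\le\sum_j\Big\{2\big(r_j|\delta_j|-z_j\delta_j\big)-\kappa x_j^2\Big\}.$$

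If $\lambda_j=0$, then $\delta_j=\widehat\lambda_j$, and the $j$th term on the right equals $-\kappa x_j^2\le0$ by (6). Each of the other $M(\lambda)$ terms is, again by (6), at most $4rx_j-\kappa x_j^2\le4r^2/\kappa$. This proves (2) on $E_0\cap E_1$. By (A3) and Lemma 1 below, this event has probability at least $1-\pi_{n,M}-q_{n,M}$.

Multiplying (2) by $a/(a-1)>1$ gives (3), since $a\le a+1$ and $a\le a^2$. Finally, $q_{n,M}$ is at most one of the last two terms of (4). ∎

*Proof of Theorem 2.* Discard the indices with $\|f_j\|=0$, whose rows and columns in $\Psi_{n,M}$ vanish almost surely. Note that (A4) forces $\kappa_M\le1$. Let $G=\Psi_{n,M}-(\kappa_M/4)\,\mathrm{diag}(\Psi_{n,M})$ and $\varepsilon=3\kappa_Mc_0^2/(4M)$. By (A4), $\mathbb EG\ge M\varepsilon I$.

Each entry of $G$ is an average of $n$ independent variables in $[-L^2,L^2]$. By Hoeffding's inequality [6], such an average deviates from its mean by more than $\varepsilon$ in a given direction with probability at most $\exp\{-n\varepsilon^2/(2L^4)\}$. Apply this in both directions above the diagonal and downwards on the diagonal, which makes at most $M^2$ events. Outside their union, for every vector $u$,

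$$u'Gu\ge M\varepsilon\sum_ju_j^2-\varepsilon\Big(\sum_j|u_j|\Big)^2\ge0 .$$

Since $\varepsilon^2/2\ge\kappa_M^2c_0^4/(4M^2)$, we obtain $\mathbb P(E_0^C)\le\pi_{n,M}$ with the values (5). The proof of Theorem 1 now applies. ∎

## 5 Technical lemma

**Lemma 1.** *Under (A1) and (A2), $\mathbb P(E_1^C)\le q_{n,M}$.*

*Proof.* It suffices to show that $\mathbb P\{2|V_j|>r_j\}\le q_{n,M}/M$ for each $j$. We may assume $\|f_j\|\ge c_0$, since otherwise $V_j=0$ almost surely. Put

$$h_i=|f_j(X_i)|/L\in[0,1],\qquad\xi_i=\mathrm{sign}(f_j(X_i))\,W_i,$$

and note that $\mathbb Eh_i\ge\mathbb Eh_i^2\ge c_0^2/L^2$. Because $\|f_j\|_n\ge n^{-1}\sum_i|f_j(X_i)|$, the inequality $2|V_j|>r_j$ implies

$$\Big|\sum_ih_i\xi_i\Big|>\frac r2\sum_ih_i. \tag{7}$$

Suppose that variables $U_i=u(X_i,W_i)$ satisfy $\mathbb E(e^{U_i}|X_i)\le1-\theta$ for a constant $\theta>0$. Markov's inequality and the convexity bound $e^{hU}\le1-h+he^U$, for $0\le h\le 1$, give

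$$\mathbb P\Big\{\sum_ih_iU_i>0\Big\}\le\big(\mathbb Ee^{h_1U_1}\big)^n\le(1-\theta\,\mathbb Eh_1)^n\le\exp\left(-\frac{n\theta c_0^2}{L^2}\right). \tag{8}$$

If $r^2\le16b$, let $t=r/(4b)\le1$. By (7), $\sum_ih_iU_i>0$ for one of the two choices $U_i=t(\pm\xi_i-r/2)$. The power series gives $e^{tx}\le1+tx+t^2e^{|x|}$, so by (A1)

$$\mathbb E(e^{U_i}|X_i)\le(1+bt^2)e^{-tr/2}\le e^{-r^2/(16b)}\le1-\frac{r^2}{32b},$$

where the last step is $e^{-y}\le1-y/2$ on $[0,1]$. Apply (8) to both choices with $\theta=r^2/(32b)$.

If $r^2>16b$, take $U_i=|W_i|-r/2$. Then (7) again implies $\sum_ih_iU_i>0$. Since $e^{r/2}\ge r^2/8>2b$, we have $\mathbb E(e^{U_i}|X_i)\le be^{-r/2}\le1/2$. Apply (8) with $\theta=1/2$. ∎
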